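# A SHORT PROOF OF KAŇKOVÁ'S STABILITY THEOREM — THE CASE OF A LOCATION PARAMETER

Claude

*Autonomous unpublished manuscript*

Kaňková [4] studied chance constrained programs on the nonnegative orthant with a Lipschitz objective and with continuous constraint functions that increase at a positive minimal rate in every coordinate. She showed that, among feasible problems, the optimal value is a Lipschitz function of the location parameter of the random right-hand side. She also bounded the distance between optimal solutions when the feasible sets are convex, the objective is strongly concave and the two parameters are ordered.

We give a short, self-contained proof of this theorem. A feasible point of one problem is made feasible for the other by moving it straight towards the origin, and the estimates follow from this one step. The argument also removes the factor $\sqrt n$ from the constants and the factor $4$ from the bound on solutions. It needs neither absolute continuity of the distribution nor the ordering of the parameters.

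## 1. INTRODUCTION

We write $E_n$ for Euclidean $n$-space, $\|\cdot\|$ for its norm and $E_n^+$ for its nonnegative orthant. Inequalities between vectors are componentwise. Fix $\alpha\in(0,1)$, functions $f=(f_1,\dots,f_\ell):E_n^+\to E_\ell$ and $g:E_n^+\times E_\ell\to E_1$, and an $\ell$-dimensional random vector $\xi$ with distribution function $F_0$.

The member $F_a(z)=F_0(z-a)$ of the location family is the distribution function of $\xi+a$. The chance constrained problem with parameter $a\in E_\ell$ can therefore be written as

$$
v(a)=\max_{x\in X_a}G_a(x),\qquad G_a(x)=\mathsf E\,g(x,\xi+a),\qquad
X_a=\{x\in E_n^+:\ P\{f(x)-a\le \xi\}\ge\alpha\}.
$$

An optimal solution is denoted by $x_a$. We use two standing assumptions.

i) $\mathsf E\,|g(0,\xi)|<\infty$, and for all $x,y\in E_n^+$ and $z,z'\in E_\ell$,
$$|g(x,z)-g(y,z')|\le L'\|x-y\|+L\|z-z'\|.$$

ii) The function $f$ is continuous, and there is $\gamma>0$ such that
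$$f_i(x)-f_i(y)\ge\gamma\sum_{j=1}^n(x_j-y_j)\qquad\text{whenever } 0\le y\le x,\quad i=1,\dots,\ell .$$

The main result of [4] is its Theorem 2. It assumes i), ii), absolute continuity of the distribution of $\xi$, and $X_a\ne\emptyset\ne X_b$. With $\delta=\|a-b\|$ and $K_n=L+L'\sqrt n/\gamma$, it makes three assertions.

1. $|v(a)-v(b)|\le K_n\delta$.
2. An optimal solution of either problem lies within $\sqrt n\,\delta/\gamma$ of a feasible point of the other, and the respective objective values at these two points differ by at most $K_n\delta$.
3. $\|x_a-x_b\|^2\le 4K_n\delta/\rho$, provided that $a\le b$, the feasible sets are convex, and $g$ is strongly concave in $x$ with parameter $\rho$ on a convex set containing them.

Our aim is a simpler proof of all three assertions. Sections 2 and 3 contain the whole argument and rely on no result from the references. Section 4 records the consequences for statistical estimates.

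**Remarks.**

1. The closest earlier work is [4] itself, and I know of no other proof of this theorem. The idea of restoring feasibility by lowering $x$, with the origin as a last resort, comes from Lemma 3 there. That lemma lowers one coordinate and compares parameters that differ by a positive multiple of $(1,\dots,1)$. Here $x$ is lowered along its own ray, and two arbitrary parameters are compared directly.

2. The other ingredients are also familiar. Moving along a segment towards a fixed feasible point is the device behind Robinson's error bound [7], and rays from the origin are a basic tool in monotonic optimization [9]. Passing from nearby feasible sets to nearby optimal values is a standard principle; see [6, Theorem 3.1]. So is the use of quadratic growth to obtain square-root bounds on solutions [1].

3. Stability under more general perturbations of the probability measure is studied, under different hypotheses, in [2], [3], [5], [8].

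## 2. AUXILIARY ASSERTIONS AND DEFINITIONS

**Lemma 1.** Let ii) hold, let $a,b\in E_\ell$, and let $X_b\neq\emptyset$. For every $x\in X_a$ there is $y\in X_b$ with $\|x-y\|\le\|a-b\|/\gamma$.

**Proof.** Put $r=\|a-b\|/\gamma$.

If $\|x\|\le r$, take $y=0$. This point lies in $X_b$, because $X_b$ contains some $w$ and $f(0)\le f(w)$ by ii).

If $\|x\|>r$, take $y=(1-r/\|x\|)\,x$. Then $0\le y\le x$ and $\|x-y\|=r$, so for every $i$,

$$
f_i(x)-f_i(y)\ \ge\ \gamma\sum_{j=1}^n(x_j-y_j)\ \ge\ \gamma r\ =\ \|a-b\|\ \ge\ a_i-b_i .
$$

Thus $f(y)-b\le f(x)-a$, and $x\in X_a$ implies $y\in X_b$. □

The next lemma guarantees that optimal solutions exist.

**Lemma 2.** If ii) holds, then every $X_a$ is compact.

**Proof.** Every $x\in X_a$ satisfies $\alpha\le P\{f_1(0)+\gamma\|x\|-a_1\le\xi_1\}$. This probability tends to $0$ as $\|x\|\to\infty$, so $X_a$ is bounded.

Let $x^k\in X_a$ and $x^k\to x$. Each event $\{f(x^k)-a\le\xi\}$ has probability at least $\alpha$. Hence, with probability at least $\alpha$, infinitely many of them occur. When they do, $f(x)-a\le\xi$ by continuity. Therefore $x\in X_a$. □

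We use the same normalization of strong concavity as [4].

**Definition 1.** A real function $h$ on a convex set $C$ is *strongly concave with parameter* $\rho>0$ if, for all $x,y\in C$ and $\lambda\in[0,1]$,

$$
h(\lambda x+(1-\lambda)y)\ge\lambda h(x)+(1-\lambda)h(y)+\lambda(1-\lambda)\rho\|x-y\|^2 .
$$

## 3. STABILITY RESULTS

The bound on optimal solutions requires a further assumption on the pair $a,b$.

iii) The sets $X_a$ and $X_b$ are convex. On some convex subset of $E_n^+$ containing both, $g(\cdot,z)$ is strongly concave with parameter $\rho>0$ for every $z$.

**Theorem 1.** Let i) and ii) hold, and let $X_a$ and $X_b$ be nonempty. Put $\delta=\|a-b\|$ and $K=L+L'/\gamma$. Then both problems have optimal solutions, and

$$
|v(a)-v(b)|\le K\delta. \tag{1}
$$

For any optimal solutions $x_a,x_b$ there are $x''\in X_b$ and $x'\in X_a$ such that

$$
\|x_a-x''\|\le\delta/\gamma,\qquad |G_a(x_a)-G_b(x'')|\le K\delta, \tag{2}
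$$

$$
\|x_b-x'\|\le\delta/\gamma,\qquad |G_b(x_b)-G_a(x')|\le K\delta. \tag{3}
$$

If iii) also holds, then

$$
|v(a)-v(b)|+\rho\,\|x_a-x_b\|^2\le K\delta. \tag{4}
$$

**Proof.** By i), all the expectations are finite, and for any $c,d\in E_\ell$ and $x,y\in E_n^+$,

$$
|G_c(x)-G_d(y)|\le L'\|x-y\|+L\|c-d\|. \tag{5}
$$

In particular the objectives are continuous, so the maxima are attained by Lemma 2.

Lemma 1, applied to $x_a$, gives $x''\in X_b$ with $\|x_a-x''\|\le\delta/\gamma$. Together with (5) this proves (2), and hence

$$
v(b)\ge G_b(x'')\ge v(a)-K\delta .
$$

Exchanging $a$ and $b$ gives (3) and completes the proof of (1).

Now assume iii). For $\lambda\in(0,1)$ put

$$
m=\lambda x_a+(1-\lambda)x_b,\qquad w=\lambda x''+(1-\lambda)x_b .
$$

Then $w\in X_b$ and $\|m-w\|\le\lambda\delta/\gamma$. Strong concavity passes from $g$ to $G_b$ by taking expectations, and $G_b(x_a)\ge v(a)-L\delta$ by (5). Therefore

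$$
\begin{aligned}
v(b)\ \ge\ G_b(w)\ &\ge\ G_b(m)-\lambda L'\delta/\gamma\\
&\ge\ \lambda\,(v(a)-K\delta)+(1-\lambda)\,v(b)+\lambda(1-\lambda)\rho\|x_a-x_b\|^2 .
\end{aligned}
$$

Subtract $v(b)$, divide by $\lambda$, and let $\lambda\downarrow0$. This gives

$$
v(a)-v(b)+\rho\|x_a-x_b\|^2\le K\delta .
$$

Exchanging $a$ and $b$ proves (4). □

**Remarks.**

1. Theorem 1 contains Theorem 2 of [4] in full. Take $a=a(1)$, $b=a(2)$ and $\gamma=\gamma_1$. Assumption i') of [4], with the finiteness of the expectations required there, gives i). Assumption ii') gives ii), and iv'), v') give iii). Since $K\le K_n$, assertions 1, 2 and 3 of Section 1 follow from (1), from (2) and (3), and from (4), respectively. Assumption iii') (absolute continuity) and the condition $a(1)\le a(2)$ are not used.

2. The proof in [4] uses six lemmas and a boundedness result from an earlier paper. It encloses $a$ and $b$ between two auxiliary parameters and compares the four resulting feasible sets. The lower auxiliary problem may be infeasible, which creates a further case, treated there only by an appeal to a transformation. Lemma 1 makes the auxiliary problems and this case unnecessary.

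3. The constant in (1) is best possible for every $n$. Take $\ell=1$, $f(x)=\gamma\sum_jx_j$, $g(x,z)=L'x_1+Lz$, and $\xi$ uniform on $(0,1)$. For $a\ge0$ we have $X_a=\{x\ge0:f(x)\le a+1-\alpha\}$, so $v(a)=Ka+\text{const}$.

4. The same calculation covers a fixed feasible set $X$, which is the setting of Theorem 1 of [4]. Suppose that $g$ is $L$-Lipschitz in $z$, that the expectations are finite on $X$, and that the maxima are attained. Then $|G_a-G_b|\le L\delta$ on $X$, which gives (1) with $K=L$. If $X$ is convex and $g$ is strongly concave in $x$ with parameter $\rho$, take $x''=x_a$ in the proof above. Then $w=m$, no Lipschitz condition in $x$ is needed, and (4) holds with $K=L$.

## 4. CONVERGENCE RESULTS

Let $\hat a_N$, $N=1,2,\dots$, be statistical estimates of $a$. Suppose that $X_b\ne\emptyset$ for all $b$ in an open ball $U$ centred at $a$. When $\hat a_N\notin U$, give $v(\hat a_N)$ and $x_{\hat a_N}$ arbitrary fixed values.

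**Theorem 2.** In this setting, let i) and ii) hold, with $K>0$.

a) If $\hat a_N\to a$ in probability, or almost surely, then $v(\hat a_N)\to v(a)$ in the same sense.

b) If the problem with parameter $a$ has a unique solution and $\hat a_N\to a$ almost surely, then $x_{\hat a_N}\to x_a$ almost surely, for any choice of optimal solutions.

c) Let $\nu_N\to\infty$, and suppose that $\liminf_N P\{\nu_N\|\hat a_N-a\|<c\}\ge H(c)$ for all $c>0$. Then, for all $c>0$,
$$\liminf_N P\{\nu_N|v(\hat a_N)-v(a)|<c\}\ge H(c/K).$$
If iii) holds with the same $\rho$ for all pairs in $U$, then also
$$\liminf_N P\{\nu_N\|x_{\hat a_N}-x_a\|^2<c\}\ge H(\rho c/K).$$

**Proof.** Assertion a) follows from (1).

For b), let $b_k\to a$ in $U$ and put $\delta_k=\|a-b_k\|$. By (3) and (1), there are $y^k\in X_a$ with $\|x_{b_k}-y^k\|\le\delta_k/\gamma$ and $G_a(y^k)\ge v(a)-2K\delta_k$. Every limit point of $(y^k)$ in the compact set $X_a$ is thus optimal, and so equals $x_a$. Hence $x_{b_k}\to x_a$.

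For c), note that $v$ is continuous on $U$ by (1). Under iii), the solution $x_b$ is unique and continuous on $U$ by (4). The events in question are therefore measurable. For fixed $t>0$ and large $N$, the inequality $\nu_N\|\hat a_N-a\|<t$ forces $\hat a_N\in U$. Now apply (1) with $t=c/K$, and (4) with $t=\rho c/K$. □

**Remark.** The solution in b) is unique whenever $X_a$ is convex and $g$ is strictly concave in $x$ on $X_a$. Thus Theorem 2 contains Theorems 4 and 6 of [4].

## 5. CONCLUSION

Under i) and ii), the feasible set of any feasible problem contains the origin, and a step of length at most $\|a-b\|/\gamma$ towards the origin compensates for a change of parameter from $a$ to $b$. This yields the whole of Kaňková's stability theorem, with constants that do not depend on the dimension. The time-dependent problems in Section 5 of [4] do not rest on that theorem and have not been considered here.
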